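# Accelerated Adaptive Sampling under Average Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Qian, Zhou and Mu showed that SVRG benefits from sampling components in proportion to their current gradient differences. Their rate is not accelerated, and every iteration evaluates all $n$ gradients. We address both limitations. Let $L$ bound the *local* smoothness averaged over the components, and let $\kappa=L/\mu$ for a $\mu$-strongly convex sum. The strongly curved components may be unknown and may change from point to point, so $L$ can be $n$ times smaller than the constant attained by any fixed sampling distribution. Up to a factor $(n\kappa)^{o(1)}$, our method reduces the error by a constant factor with $n\kappa^{1/3}+n^{5/8}\sqrt\kappa$ first-order queries. With component proximal operators, or for linear prediction, the cost falls to $n\kappa^{1/3}+\sqrt{n\kappa}$. A lower bound shows that the exponents are optimal for $\kappa\le n^{9/4}$ with first-order queries, and for all $\kappa$ with proximal queries.

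## 1 Introduction

Many learning tasks lead to the regularized finite sum

$$\min_{w\in\mathbb R^d}\ P(w):=F(w)+G(w),\qquad F:=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with smooth convex $f_i$ and a convex regularizer $G$. Variance Reducing (VR) methods such as SVRG [Johnson and Zhang, 2013] converge linearly on (1) when $F$ is $\mu$-strongly convex. Their speed depends on how the components are sampled.

Fixed distributions are well understood. Let $f_i$ be $L_i$-smooth and let $\bar L$ be the mean of the $L_i$. A constant-factor reduction of the error costs $O(n+\bar L/\mu)$ queries with importance sampling [Xiao and Zhang, 2014] and $O(n+\sqrt{n\bar L/\mu})$ with acceleration [Allen-Zhu, 2018]. The latter has been refined to $O(n+\sum_i\sqrt{L_i/(n\mu)})$ [Wang and Zhang, 2022] and extended to the expected smoothness of an arbitrary fixed distribution [Qian *et al.*, 2021].

Shen *et al.* [2016] proposed the Adaptive Probability (AP), which minimizes the variance at each iterate. Their main theorem replaces $\bar L$ in the SVRG rate by a constant $L_A\le\bar L$. Computing AP takes a full pass, however, so the theorem needs order $nL_A/\mu$ queries for each constant-factor reduction. Their cheaper variant HVRG refreshes AP periodically and has no convergence proof.

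Later methods learn the distribution online, with bounds that involve the accumulated excess variance [Zhao *et al.*, 2023]. Others rely on bounds for each component that remain valid near the current point [Vainsencher *et al.*, 2015; Stich *et al.*, 2017]. Closest to our rates are Carmon *et al.* [2021], for the maximum of Lipschitz losses, and Rudomanov *et al.* [2026], for $(L_0,L_1)$-smooth sums. In both, the importance of every component is stable on a ball of known radius. We assume no such stability. This paper contributes the following.

i. We give an accelerated method, AnchorVR, that computes AP only occasionally. Its complexity depends on the average local smoothness alone.

ii. We prove the two upper bounds in the abstract (Theorem 1). In terms of $\kappa$, the accelerated guarantees for smooth sums quoted above give only $n\sqrt\kappa$ in the worst case, as does accelerated gradient descent.

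iii. We adapt a known hard instance to obtain the lower bound $\Omega(n\kappa^{1/3}+\sqrt{n\kappa})$ (Theorem 2).

## 2 Preliminaries

### 2.1 Notations and Assumptions

Let $n\ge2$. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $F$ is $\mu$-strongly convex. The function $G$ is proper, closed and convex, and we can evaluate

$$\mathrm{prox}_{\eta,G}(z):=\operatorname*{argmin}_u\Big\{G(u)+\frac1{2\eta}\|u-z\|^2\Big\}.$$

We write $w^*$ for the solution of (1). A *first-order query* returns $(f_i(x),\nabla f_i(x))$, and a *proximal query* returns $\mathrm{prox}_{\eta,f_i}(x)$.

**Assumption 1 (average local smoothness).** For all $x,y$, with $0/0:=0$,

$$\frac1n\sum_{i=1}^n\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle}\le L. \tag{2}$$

The assumption holds with $L=\bar L$. For $C^2$ components, integrating the Hessians along $[x,y]$ shows that it also holds with $L=\sup_w\frac1n\sum_i\|\nabla^2f_i(w)\|$. It implies that $F$ and every $f_i/n$ are $L$-smooth, so $\kappa:=L/\mu\ge1$.

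The method is given $L$, $\mu$, a point $w_0\in\operatorname{dom}G$, and a positive bound $\Delta_0\ge P(w_0)-P(w^*)$. The notation $\widehat O$ hides a factor

$$\exp\big(O(\sqrt{\log n}\,\log\log(4n\kappa))\big)=(n\kappa)^{o(1)}.$$

### 2.2 Variance Reducing

At a point $y$ with snapshot $x$, SVRG draws $i$ with probability $p_i$ and adds $(\nabla f_i(y)-\nabla f_i(x))/(np_i)$ to $\nabla F(x)$. AP takes $p_i\propto\|\nabla f_i(y)-\nabla f_i(x)\|$. By (2) and Cauchy–Schwarz, the second moment of the added term is then

$$\Big(\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|\Big)^2\le L\,\langle\nabla F(y)-\nabla F(x),y-x\rangle. \tag{3}$$

Thus $L$ controls the variance of exact AP. An outdated AP has no comparable guarantee, because a component with tiny probability may suddenly become strongly curved.

## 3 Methodology

The method runs in stages. A stage that starts at $w$ works with

$$\phi_i(x):=\frac1n\Big(f_i(x)+\frac{\mu}{32}\|x-w\|^2\Big),\qquad \Phi:=\sum_i\phi_i+G.$$

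Define

$$D_i(x,y):=\phi_i(x)-\phi_i(y)-\langle\nabla\phi_i(y),x-y\rangle,\qquad \lambda_i(x,y):=\frac{\|\nabla\phi_i(x)-\nabla\phi_i(y)\|^2}{D_i(x,y)}.$$

Two queries measure the curvature $\lambda_i$. These measurements inherit Assumption 1.

**Lemma 1.** *Let $k_0:=\lceil\log_2(16n\kappa)\rceil$ and $\hat L:=(k_0+1)L$. Then $\sum_i\lambda_i(x,y)\le\hat L$ for all $x,y$.*

*Proof.* Put $y_k=x+2^{-k}(y-x)$ and $g_i=\nabla f_i/n$. The Bregman divergence of $f_i/n$ satisfies

$$D_i^0:=\int_0^1\langle g_i(y)-g_i(x+t(y-x)),y-x\rangle\,dt\ \ge\ \sum_{k=1}^{k_0}\langle g_i(y_{k-1})-g_i(y_k),y_{k-1}-y_k\rangle .$$

Indeed, $g_i$ is monotone, and its $k$th increment contributes to the integrand for all $t\le2^{-k}$.

Apply (2) to each pair $(y_{k-1},y_k)$ and use Cauchy–Schwarz over $k$. This gives $\|g_i(y)-g_i(y_{k_0})\|^2\le c_iD_i^0$ for numbers $c_i\geq0$ with $\sum_ic_i\le k_0L$. Also, $\|g_i(y_{k_0})-g_i(x)\|\le\frac{\mu}{16n}\|x-y\|$. Hence

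$$\|\nabla\phi_i(x)-\nabla\phi_i(y)\|\le\sqrt{c_iD_i^0}+\frac{\mu}{8n}\|x-y\|.$$

Since $D_i=D_i^0+\frac{\mu}{32n}\|x-y\|^2$, Cauchy–Schwarz gives $\lambda_i\le c_i+\mu/(2n)$. Summing over $i$ finishes the proof. ∎

### 3.1 Algorithms

Each component has its own snapshot $x_i$, called its *anchor*, together with a *mass* $M_i$ and a *weight* $q_i$. Unexpected curvature is handled in two ways. Within an epoch, a sampled component that is too strongly curved is corrected before it is used. Between epochs, a strongly curved component keeps its old anchor and receives a larger weight.

**Corrections.** Given $i$, $y$ and $\gamma\ge\hat L/n$, a correction deterministically finds $v$ such that

$$\tilde\beta:=\nabla\phi_i(y+v)-\nabla\phi_i(x_i)\quad\text{satisfies}\quad\|\tilde\beta+\gamma v\|\le\tfrac\gamma2\|v\|. \tag{4}$$

This is an inexact proximal step on one component. Let $\chi\geq 1$ bound its query cost. Section 5 gives $\chi=O(\sqrt n\log n)$ in general, and smaller values in special cases.

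**Parameters.** Set

$$b=\lceil\sqrt\chi\,\rceil,\qquad H=\lceil\sqrt{\log_2n}\,\rceil,\qquad m_0=\max\{\kappa^{1/3},\sqrt{b\kappa/n}\}.$$

Let $J$ be the least nonnegative integer with $2^J\ge6(J+1)^Hm_0$, and put

$$S=(J+1)^H,\qquad Q=2^J,\qquad m=\frac{Q}{6S},\qquad \theta=\frac1{J+1},$$

$$\Lambda=48S^7\hat L,\qquad \eta=\frac m{2\Lambda},\qquad N=\Big\lceil\frac{32}{\mu\eta Q}\Big\rceil .$$

Then $1\le m_0\le m\le2m_0$, $S\ge J+1\ge4$ and $S^H\ge n$. Moreover $J=O(\log(n\kappa))$, so $S=\widehat O(1)$.

A stage has $Q$ epochs of $N$ steps each. The variable $z$ is shared by all calls.

**Algorithm 1** AnchorVR. For $t=0,\dots,T-1$:

1. Set $w=z=w_t$, $\Delta=(5/8)^t\Delta_0$ and $r=\frac m{48}\sqrt{\Delta/\hat L}$.
2. Compute $Z=\mathrm{Block}(J)$, giving every component the state $(x_i,M_i,q_i)=(w,Q/2,1/n)$.
3. Set $w_{t+1}=\frac12(w+Z/Q)$.

**Algorithm 2** $\mathrm{Block}(j)$, with states $(x_i,M_i,q_i)$.

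1. If $j=0$, return the output of Epoch.
2. Compute $Z_1=\mathrm{Block}(j-1)$ with states $(x_i,(1-\theta)M_i,q_i)$.
3. For each $i$, put $M_i'=M_i+2^{j-1}$ and $x_i'=(M_ix_i+Z_1)/M_i'$.
   - If $\lambda_i(x_i,x_i')\le S^2\hat Lq_i$, *advance* $i$ to the state $(x_i',M_i',q_i)$.
   - Otherwise *hold back* $i$, giving it the state $\big(x_i,\ \theta M_i,\ \lambda_i(x_i,x_i')/(S\hat L)\big)$.
4. Compute $Z_2=\mathrm{Block}(j-1)$ with these states, and return $Z_1+Z_2$.

Within an epoch, write

$$\bar\alpha=\sum_i\nabla\phi_i(x_i),\qquad y_i(u)=\frac{mx_i+u}{m+1},\qquad\beta_i(u)=\nabla\phi_i(y_i(u))-\nabla\phi_i(x_i).$$

**Algorithm 3** Epoch. Perform $N$ steps of the form

$$u=\mathrm{prox}_{\eta,G}(z-\eta\bar\alpha),\qquad z\leftarrow u-\eta g,$$

and return the average $\bar u$ of the $N$ points $u$. The steps are grouped into consecutive *segments*. Let $z_0$ be the value of $z$ at the start of the current segment.

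1. *Full step.* In the first step of a segment, use $g=\sum_i\beta_i(u)$. Record $u_0=u$, $B=\sum_i\|\beta_i(u_0)\|$ and
$$p_i=\frac{\|\beta_i(u_0)\|}{2B}+\frac{q_i}{2\sum_kq_k}. \tag{5}$$
If $B=0$, replace the first term by $1/(2n)$.
2. *Sampled steps.* In each later step, call $i$ *mild* if $\lambda_i(x_i,y_i(u))\le b\Lambda p_i$, and *sharp* otherwise. For sharp $i$, let $\tilde\beta_i$ be the result of (4) with $y=y_i(u)$ and $\gamma=\Lambda p_i$. Draw $i_0,\dots,i_b$ independently from $p$ and use
$$g=\frac1b\sum_{s=1}^b\mathbf 1[i_s\text{ mild}]\frac{\beta_{i_s}(u)}{p_{i_s}}+\mathbf 1[i_0\text{ sharp}]\frac{\tilde\beta_{i_0}}{p_{i_0}}. \tag{6}$$
Only the drawn components are queried, and only $i_0$ may be corrected.
3. *End of a segment.* After each step, end the segment if $\eta B>r$, if $\|z-z_0\|>r$, or if all $N$ steps are used. When a segment ends, set $z\leftarrow(z+z_0)/2$.

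**Remark 1.** Several ingredients are borrowed. The first term of (5) is AP, and refreshing it occasionally is the idea of HVRG. Keeping a distribution while the iterate stays in a ball follows Carmon *et al.* [2021]. Per-component momentum points appear in Lan and Zhou [2018] and Zhou *et al.* [2019]. Cancelling variance with a Bregman term follows Allen-Zhu [2018]. Proximal steps on single components appear in Defazio [2016], and (4) is a relative-error test in the style of Monteiro and Svaiter [2013]. Our use of affine minorants is related to the game view of acceleration [Wang and Abernethy, 2018]. The new elements are the hold-back recursion and the estimator (6).

The next lemma shows that few distinct anchors are in use at any time. This matters because Lemma 1 applies only to components evaluated at a common pair of points.

**Lemma 2.** *In every call of Block:*

*(a) the state of each component results from at most $H$ hold-backs in the enclosing calls;*

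*(b) the pairs $(x_i,M_i)$ take at most $S$ distinct values;*

*(c) $M_i\ge m$, $q_i\ge1/n$ and $\sum_iq_i\le S$.*

*Proof.* A hold-back multiplies $q_i$ by more than $S$, and the new weight is at most $1$ by Lemma 1. Weights start at $1/n$ and $S^H\ge n$, which gives (a).

Two components that were held back in the same enclosing calls have the same anchor and mass. There are at most $J$ enclosing calls, and they have at most $(J+1)^H$ subsets of size at most $H$. This gives (b).

By (a), $M_i\ge\frac Q2(1-\theta)^J\theta^H\ge Q/(2eS)\ge m$. Weights never decrease down the recursion. By (b) and Lemma 1, $\sum_i\lambda_i(x_i,x_i')\le S\hat L$ in step 3. Each level therefore adds at most $1$ to the total weight, which stays at most $J+1\le S$. ∎

In particular, throughout every epoch,

$$\sum_i\lambda_i(x_i,y_i(u))\le S\hat L\le\Lambda,\qquad p_i\ge\frac{q_i}{2S}. \tag{7}$$

So $\Lambda p_i\ge\hat L/n$, as corrections require.

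### 3.2 Local vs. Global Smoothness

Take $d=1$, $\mu\le1/n$ and $f_i(w)=\log(1+e^{w-i})+\frac\mu2w^2$. At any point, the second derivatives of the logistic terms sum to at most $5/4$. Hence (2) holds with $L=3/n$, although every $L_i\ge1/4$.

No fixed distribution recovers this gain. Some index has $p_i\le1/n$. Letting $x,y\to i$ shows that the analogue of (3) for $p$ needs a constant of at least $1/48$.

## 4 Analysis

We first analyze one epoch, then combine the epochs by a deterministic inequality.

### 4.1 Analysis of an Epoch

Let

$$\omega_q(s):=\min\Big\{\frac{3mS}{\Lambda q}s^2,\ 18rs\Big\}.$$

For the anchors and weights of an epoch, define

$$\Gamma_i(u):=\sup_{\ell}\Big\{\ell(u)-m\big(\phi_i(x_i)-\ell(x_i)\big)-\omega_{q_i}\big(\|\nabla\ell-\nabla\phi_i(x_i)\|\big)\Big\}, \tag{8}$$

where $\ell$ ranges over all affine functions with $\ell\le\phi_i$. Each $\Gamma_i$ is finite and convex, and $\Gamma_i\le\phi_i$. An epoch makes progress on these lower models.

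**Lemma 3.** *Suppose an epoch takes $z_{\rm in}$ to $z_{\rm out}$ and has $1+W$ segments. Conditionally on the past,*

$$\mathbb E\Big[\eta N\Big(\sum_i\Gamma_i(\bar u)+G(\bar u)-\Phi(w^*)\Big)+\|z_{\rm out}-w^*\|^2+\frac{r^2}4W\Big]\le\|z_{\rm in}-w^*\|^2 .$$

*Proof.* Fix a step and condition on its past. Write $y_i=y_i(u)$. If the step is sampled and $i$ is sharp, let $v_i$ be the displacement in (4). Otherwise let $v_i=0$. Let $a_i$ be the tangent of $\phi_i$ at $y_i+v_i$. Then $\bar\alpha+\mathbb Eg=\sum_i\nabla a_i$.

*Comparing $a_i$ with $\Gamma_i$.* Take an affine $\ell\le\phi_i$. The affine function $a_i-\ell$ is nonnegative at $y_i+v_i$, and $u=(m+1)y_i-mx_i$. Therefore

$$a_i(u)-\ell(u)+m\big(\phi_i(x_i)-\ell(x_i)\big)\ge mD_i(x_i,y_i+v_i)-(m+1)\langle\nabla a_i-\nabla\ell,v_i\rangle. \tag{9}$$

When $v_i=0$, this gives

$$a_i(u)-\Gamma_i(u)\ge mD_i(x_i,y_i). \tag{10}$$

Now let $i$ be sharp in a sampled step, and put $\gamma=\Lambda p_i$. Let $v^*(y)$ minimize

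$$\psi(v):=\phi_i(y+v)-\langle\nabla\phi_i(x_i),v\rangle+\tfrac\gamma2\|v\|^2. \tag{11}$$

Strong convexity and (4) give $\|v_i-v^*(y_i)\|\le\|v_i\|/2$, so $\|v_i\|\le2\|v^*(y_i)\|$.

The segment has not ended, so $\eta B\le r$ and $\|u-u_0\|\le\|z-z_0\|\le r$. The AP term of (5) gives

$$\|v^*(y_i(u_0))\|\le\frac{\|\beta_i(u_0)\|}{\Lambda p_i}\le\frac{2B}\Lambda\le\frac{4r}m.$$

The map $v^*$ is a proximal map minus the identity, so it is $1$-Lipschitz. Since $m\ge1$, we obtain $(m+1)\|v_i\|\le2(8r+r)=18r$.

Squaring (4) gives $-\langle\tilde\beta_i,v_i\rangle\ge\|\tilde\beta_i\|^2/(2\gamma)+\frac{3\gamma}8\|v_i\|^2$. With $s=\|\nabla\ell-\nabla\phi_i(x_i)\|$, the right side of (9) is therefore at least

$$\frac{m\|\tilde\beta_i\|^2}{2\gamma}-(m+1)\Big(s\|v_i\|-\frac{3\gamma}8\|v_i\|^2\Big).$$

The subtracted term is at most $18rs$. It is also at most $2(m+1)s^2/(3\gamma)\le3mSs^2/(\Lambda q_i)$, by (7). So it is at most $\omega_{q_i}(s)$, and

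$$a_i(u)-\Gamma_i(u)\ge\frac{m\|\tilde\beta_i\|^2}{2\Lambda p_i}. \tag{12}$$

*One step.* Put $\sigma=\sum_i(a_i(u)-\Gamma_i(u))$ and $z^+=u-\eta g$. Optimality of $u$ and expansion of a square give

$$\eta\big[G(u)-G(w^*)+\langle\bar\alpha+g,u-w^*\rangle\big]\le\tfrac12\|z-w^*\|^2-\tfrac12\|z^+-w^*\|^2+\tfrac{\eta^2}2\|g\|^2 .$$

Take expectations and use $a_i(w^*)\le\phi_i(w^*)$. With $R:=\eta\sigma-\frac{\eta^2}2\mathbb E\|g\|^2$, we get

$$\eta\Big[\sum_i\Gamma_i(u)+G(u)-\Phi(w^*)\Big]+R\le\tfrac12\|z-w^*\|^2-\tfrac12\mathbb E\|z^+-w^*\|^2 . \tag{13}$$

In a full step, (7) and Cauchy–Schwarz give $\|g\|^2\le B^2\le\Lambda\sum_iD_i(x_i,y_i)$. By (10), $\sigma\ge2\eta B^2$, so $R\ge\eta^2B^2$.

In a sampled step, the first term of (6) has second moment at most

$$\Big\|\sum_{\rm mild}\beta_i(u)\Big\|^2+\frac1b\sum_{\rm mild}\frac{\|\beta_i(u)\|^2}{p_i}\le2\Lambda\sum_{\rm mild}D_i(x_i,y_i).$$

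By (10) and (12),

$$\mathbb E\|g\|^2\le4\Lambda\sum_{\rm mild}D_i(x_i,y_i)+2\sum_{\rm sharp}\frac{\|\tilde\beta_i\|^2}{p_i}\le\frac{4\Lambda\sigma}m=\frac{2\sigma}\eta .$$

Hence $R\ge0$.

*Summation.* Suppose the steps of a segment take $z_0$ to $z$, and let $z'=(z+z_0)/2$. Then

$$\tfrac12\|z_0-w^*\|^2-\tfrac12\|z-w^*\|^2=\|z_0-w^*\|^2-\|z'-w^*\|^2-\tfrac14\|z-z_0\|^2 .$$

Every segment before the last has $\eta^2B^2+\frac14\|z-z_0\|^2\ge r^2/4$. Sum (13) over the $N$ steps in expectation, telescope over the segments, and apply Jensen's inequality to $\sum_i\Gamma_i+G$. ∎

### 4.2 Analysis of a Block

The penalty $\omega$ in (8) is incurred in every epoch. The next lemma shows that a whole block incurs it only $O(S)$ times. Write $\Gamma_{i,t}$ and $\bar u_t$ for the models and output of epoch $t$.

**Lemma 4.** *Consider a call $\mathrm{Block}(j)$ in which component $i$ has state $(x,M,q)$ after $h$ hold-backs. For every realization and every affine $\ell\le\phi_i$,*

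$$\sum_t\Gamma_{i,t}(\bar u_t)\ge\sum_t\ell(\bar u_t)-M\big(\phi_i(x)-\ell(x)\big)-C_{j,h}\,\omega_q\big(\|\nabla\ell-\nabla\phi_i(x)\|\big).$$

*Here $t$ ranges over the $2^j$ epochs of the call, and $C_{j,h}:=(1+\theta)^{2j}(j+1)^{H-h}\le8S$.*

*Proof.* We use induction on $j$. The case $j=0$ follows from (8) and $M\ge m$. Let $j\ge1$ and $s=\|\nabla\ell-\nabla\phi_i(x)\|$.

*Case 1: $i$ is held back.* Then $h+1\le H$ by Lemma 2. Apply the hypothesis with $\ell$ to both halves. Both have anchor $x$, their masses add up to $M$, and a larger weight only decreases $\omega$. The claim follows from $C_{j-1,h}+C_{j-1,h+1}\le C_{j,h}$, which holds because $j^k+j^{k-1}\le(j+1)^k$ for $k\ge1$.

*Case 2: $i$ advances to $(x',M',q)$.* Let $\ell'$ be the tangent of $\phi_i$ at $x'$. Put $D=D_i(x,x')$, $\delta=\|\nabla\phi_i(x')-\nabla\phi_i(x)\|$ and $C=C_{j-1,h}$. Evaluating the affine function $\ell'-\ell$ at $x'$ gives

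$$M'\big(\phi_i(x')-\ell(x')\big)=M\big(\phi_i(x)-\ell(x)-D\big)+\sum_{t\in\text{first half}}(\ell'-\ell)(\bar u_t).$$

Apply the hypothesis with $\ell'$ to the first half and with $\ell$ to the second. The dependence of $\ell'$ on the samples is harmless, because the hypothesis holds for every realization. Adding the two bounds and using the identity above,

$$\sum_t\Gamma_{i,t}(\bar u_t)\ge\sum_t\ell(\bar u_t)-M\big(\phi_i(x)-\ell(x)\big)+\theta MD-C\big[\omega_q(\delta)+\omega_q(s+\delta)\big].$$

The function $\omega_q$ is nondecreasing, and $\omega_q(cs)\le c^2\omega_q(s)$ for $c\ge1$. Separating the cases $\delta\le\theta s$ and $\delta>\theta s$ gives

$$\omega_q(s+\delta)\le(1+\theta)^2\omega_q(s)+(1+1/\theta)^2\omega_q(\delta).$$

We have $1+(1+1/\theta)^2\le2S^2$, and advancing means $\delta^2\le S^2\hat LqD$. The terms involving $\omega_q(\delta)$ therefore total at most

$$8S\cdot2S^2\cdot\frac{3mS}{\Lambda q}\cdot S^2\hat LqD=\frac{mD}S\le\theta MD .$$

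Finally, $(1+\theta)^2C\le C_{j,h}$. ∎

### 4.3 Convergence Analysis of AnchorVR

**Theorem 1.** *Under Assumption 1,*

$$\mathbb EP(w_T)-P(w^*)\le(5/8)^T\Delta_0,$$

*and each stage makes $\widehat O(n\kappa^{1/3}+\chi^{1/4}\sqrt{n\kappa})$ queries in expectation. In particular, expected error $\varepsilon\le\Delta_0/2$ is reached with*

$$\widehat O\Big(\big(n\kappa^{1/3}+n^{5/8}\sqrt\kappa\big)\log\frac{\Delta_0}\varepsilon\Big)$$

*expected first-order queries. With proximal queries, or with first-order queries for the linear predictors of Section 5, the bound is*

$$\widehat O\Big(\big(n\kappa^{1/3}+\sqrt{n\kappa}\big)\log\frac{\Delta_0}\varepsilon\Big).$$

*Proof.* Consider a stage that takes $w$ to $w^+$, and assume inductively that $\mathbb EP(w)-P(w^*)\le\Delta$.

Apply Lemma 4 to the top call, with $\ell_i$ the tangent of $\phi_i$ at $w^+$. Since $Z/Q=2w^+-w$,

$$\sum_t\ell_i(\bar u_t)=Q\big[2\phi_i(w^+)-\phi_i(w)+D_i(w,w^+)\big].$$

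Put $D=\sum_iD_i(w,w^+)$. By Lemma 1 and Cauchy–Schwarz, the $\omega$ terms sum to at most

$$144Sr\sum_i\|\nabla\phi_i(w^+)-\nabla\phi_i(w)\|\le144Sr\sqrt{\hat LD}=\frac Q2\sqrt{\Delta D}.$$

The initial mass is $Q/2$, and $\frac Q2(D-\sqrt{\Delta D})\ge-Q\Delta/8$. Convexity also gives $\sum_tG(\bar u_t)\ge Q[2G(w^+)-G(w)]$. Hence

$$\sum_t\Big(\sum_i\Gamma_{i,t}(\bar u_t)+G(\bar u_t)\Big)\ge Q\big[2\Phi(w^+)-\Phi(w)-\Delta/8\big].$$

Let the stage have $Q+W$ segments in total, and put $A=\eta NQ\ge32/\mu$. Summing Lemma 3 over the epochs and dividing by $A$ gives

$$\mathbb E\big[2\Phi(w^+)-\Phi(w)-\Phi(w^*)\big]+\frac{r^2}{4A}\mathbb EW\le\frac\Delta8+\frac\mu{32}\mathbb E\|w-w^*\|^2 .$$

Recall that $\Phi=P+\frac\mu{32}\|\cdot-w\|^2$. Strong convexity gives $\frac\mu{32}\|w-w^*\|^2\le\frac1{16}(P(w)-P(w^*))$. Therefore

$$2\,\mathbb E\big[P(w^+)-P(w^*)\big]+\frac{r^2}{4A}\mathbb EW\le\frac54\Delta .$$

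This proves the contraction. It also bounds the number of additional AP computations:

$$\mathbb EW\le\frac{5A\Delta}{r^2}=\frac{720N}{S^6}\le N.$$

It remains to count queries. Anchor evaluations, the tests in Block and the full steps cost $O(n(Q+W))$. In a sampled step, (7) gives $\sum_{\rm sharp}p_i\le1/b$, so the expected cost is at most $b+1+\chi/b=O(b)$. Since $Q=\widehat O(m_0)$, $N=\widehat O(1+\kappa/m_0^2)$ and $b=O(n)$, the expected total is

$$O\big(n(Q+N)+bQN\big)=\widehat O\Big(nm_0+\frac{n\kappa}{m_0^2}+\frac{b\kappa}{m_0}\Big)=\widehat O(nm_0).$$

The values of $\chi$ in Section 5 give the stated bounds. ∎

**Remark 2.** When $L_A$ is of order $L$, Theorem 1 of Shen *et al.* [2016] needs order $n\kappa$ queries per constant-factor reduction. Their $L_A$ depends on the trajectory and may be smaller than $L$ on a particular run, although their only a priori bound is $L_A\le\bar L$. Compared with the accelerated bound $n\sqrt\kappa$, and up to the hidden factor, we save $\min\{\kappa^{1/6},n^{3/8}\}$ with first-order queries and $\min\{\kappa^{1/6},\sqrt n\}$ with proximal queries. If the $L_i$ are known and $\bar L$ is close to $L$, fixed importance sampling remains preferable.

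## 5 Efficient Corrections

Each $\phi_i$ is $\hat L$-smooth and $\gamma\ge\hat L/n$. So the function $\psi$ in (11) is $\gamma$-strongly convex and $(n+1)\gamma$-smooth. Condition (4) reads $\|\nabla\psi(v)\|\le\frac\gamma2\|v\|$, and it holds whenever

$$\|v-v^*\|\le\frac{\|v^*\|}{4(n+1)}. \tag{14}$$

**General Components:** On a function with condition number $\kappa'$, accelerated gradient descent shrinks the distance to the minimizer by a factor $\zeta<1$ in $O(\sqrt{\kappa'}\log(\kappa'/\zeta))$ steps [Nesterov, 2004]. Started at $v=0$, it reaches (14) with $\chi=O(\sqrt n\log n)$.

**Proximal Queries:** Up to a translation, $\psi$ is $f_i/n$ plus a known isotropic quadratic. One proximal query gives $v^*$, so $\chi=O(1)$.

**Linear Predictors:** Let $f_i(w)=\varphi_i(X_i^\top w)+\frac{\rho}2\|w\|^2$, with $\varphi_i$ convex and with $X_i$ and $\rho\geq0$ known. This covers the logistic and ridge regression problems of Shen *et al.* Here $v^*$ lies on a known line parallel to $X_i$. It also lies in the ball around $0$ of radius $\|\nabla\psi(0)\|/\gamma\le(n+1)\|v^*\|$. Bisection reaches (14) with $\chi=O(\log n)$.

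## 6 Lower Bound

We use a randomly rotated chain with flat regions, as in Woodworth and Srebro [2016]. Its links are hidden in random components, as in Carmon *et al.* [2021] and Rudomanov *et al.* [2026].

We consider randomized algorithms whose query points and output on these instances have norm bounded independently of $d$. The bound may be arbitrarily large. AnchorVR qualifies, since both the number and the length of its steps are bounded independently of $d$.

**Theorem 2.** *Let $\kappa\ge17$ and $K=\big\lfloor\max\{(\kappa/17)^{1/3},(\kappa/(17n))^{1/2}\}\big\rfloor$. Suppose such an algorithm makes at most $nK/48$ first-order or proximal queries. Then, for large enough $d$, there is an instance satisfying Assumption 1 on which its expected error is at least $\Delta_0/(16K)$.*

*Proof.* Draw a uniformly random orthonormal frame $e_1,\dots,e_K$. Write $w^{[j]}=\langle e_j,w\rangle$ and $w^{[0]}=1$. Independently, draw each $\pi_j$ uniformly from the indices in $\{1,\dots,n\}$ that have the parity of $j$. With $\tau=1/(4K)$, set $G=0$ and

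$$f_i(w)=\frac\mu2\|w\|^2+4n\mu K^2\sum_{j:\,\pi_j=i}\big(w^{[j-1]}-w^{[j]}-\tau\big)_+^2 .$$

We call the $j$th summand link $j$. Links in the same component use disjoint coordinates, and at most $\min\{K,n\}$ components contain a link. Hence $\bar L\le17\mu K^2\min\{K,n\}\le\kappa\mu$, and (2) holds.

We take $w_0=0$ and $\Delta_0=4\mu K^2$. Evaluating at $\sum_je_j$ shows that $P(w^*)\le\mu K/2$. If $w^{[K]}\le\tau/2$, the arguments of the links sum to at least $1/2$, so $P(w)\ge\mu K$.

Run the algorithm against a simulated oracle with a counter $k$, initially $0$. On a query to component $i$, the oracle first increments $k$ if $k<K$ and $i=\pi_{k+1}$. It then answers using only links $1,\dots,k$.

When the counter reaches $k<K$, the index $\pi_{k+1}$ is independent of the past and uniform over at least $n/3$ values. The next increment thus occurs within $n/24$ queries with probability at most $1/8$. Reaching $K$ within the budget requires at least $K/2$ such quick increments. By Markov's inequality, this has probability at most $1/4$.

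Given the simulated history and $e_1,\dots,e_k$, each $e_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Take $d$ large. By Chebyshev's inequality and a union bound, with probability at least $3/4$, every query point and the output satisfy $|w^{[j]}|\le\tau/2$ for all $j$ above the current counter.

On this event the simulated answers are exact. The queried component does not contain link $k+1$, either because the counter did not move or by parity. Links beyond $k+1$ have zero value and gradient at the query point. They also vanish at the simulated proximal point, whose coordinates beyond $k$ only shrink.

So with probability at least $1/2$, the true output has $w^{[K]}\le\tau/2$. Its expected error is at least $\mu K/4=\Delta_0/(16K)$. Averaging over the construction gives a fixed instance. ∎

**Remark 3.** At this accuracy the logarithm in Theorem 1 is $O(\log\kappa)$. The two theorems therefore match up to $(n\kappa)^{o(1)}$ for all $\kappa\ge17$ with proximal queries. With first-order queries they match for $\kappa\le n^{9/4}$, which is exactly the range in which $n^{5/8}\sqrt\kappa\le n\kappa^{1/3}$.

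## 7 Conclusion

Adaptive sampling can be accelerated and its cost amortized, even when only the average of the local curvatures is bounded. With proximal queries, the complexity is $n\kappa^{1/3}+\sqrt{n\kappa}$ up to subpolynomial factors. With first-order queries, the same holds for $\kappa\le n^{9/4}$. For larger $\kappa$, our first-order bounds differ by a further factor of at most $n^{1/8}$, and we have not closed this gap. The constants were chosen to keep the proofs short, and we make no claim about practical performance.

## References

[Allen-Zhu, 2018] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18(221), 2018.

[Carmon *et al.*, 2021] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *COLT*, 2021.

[Defazio, 2016] A. Defazio. A simple practical accelerated method for finite sums. In *NIPS*, 2016.

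[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

[Lan and Zhou, 2018] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

[Monteiro and Svaiter, 2013] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2), 2013.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Qian *et al.*, 2021] X. Qian, Z. Qu, and P. Richtárik. L-SVRG and L-Katyusha with arbitrary sampling. *JMLR*, 22, 2021.

[Rudomanov *et al.*, 2026] M. Rudomanov, I. Fomin, A. Gasnikov, and F. Stonyakin. Descending Everest, Part II: Oracle complexity of minimizing a sum of convex $(L_0,L_1)$-smooth functions. arXiv:2611.04171, 2026.

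[Shen *et al.*, 2016] Z. Shen, H. Qian, T. Zhou, and T. Mu. Adaptive variance reducing for stochastic gradient descent. In *IJCAI*, 2016.

[Stich *et al.*, 2017] S. Stich, A. Raj, and M. Jaggi. Safe adaptive importance sampling. In *NIPS*, 2017.

[Vainsencher *et al.*, 2015] D. Vainsencher, H. Liu, and T. Zhang. Local smoothness in variance reduced optimization. In *NIPS*, 2015.

[Wang and Abernethy, 2018] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. In *NeurIPS*, 2018.

[Wang and Zhang, 2022] N. Wang and S. Zhang. A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers. arXiv:2208.06524, 2022.

[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NIPS*, 2016.

[Xiao and Zhang, 2014] L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24(4), 2014.

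[Zhao *et al.*, 2023] B. Zhao, B. Lyu, and M. Kolar. L-SVRG and L-Katyusha with adaptive sampling. *TMLR*, 2023.

[Zhou *et al.*, 2019] K. Zhou, Q. Ding, F. Shang, J. Cheng, D. Li, and Z.-Q. Luo. Direct acceleration of SAGA using sampled negative momentum. In *AISTATS*, 2019.
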